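\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{A Short Proof of the Oracle Property of the Outcome-Adaptive Lasso with a Mixed-Effects Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under partial interference, inverse probability weighting requires the propensity score of a whole group.
Nakashima, Okazaki and Kawano estimate this score by the Outcome-Adaptive Lasso in a mixed-effects logistic model, and they show that a local minimizer of the nonconvex objective has the oracle property.
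Their proof follows the standard scheme, which treats the rate of convergence, variable selection and asymptotic normality by three separate expansions.
We give a shorter, self-contained proof under the same assumptions.
It substitutes two points into one first-order optimality inequality.
The first point gives the exact zeros, and the second gives asymptotic normality.
The existence of the local minimizer and its rate of convergence follow as consequences.
The proof applies to every consistent local minimizer, and it remains valid when the score of an instrumental variable has nonzero mean.
\end{abstract}

\noindent\textbf{keywords:}
Adaptive lasso; Oracle property; Partial interference; Propensity score; Two point inequality.

\section{Introduction}

Under partial interference, the treatment of one individual may affect the outcomes of others in the same group.
Inverse probability weighting (IPW) then uses the probability of the entire treatment vector of a group, which Tchetgen Tchetgen and VanderWeele~\citep{Tchetgen2012} model by mixed-effects logistic regression.
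The precision of IPW depends on which covariates enter the propensity score.
The Outcome-Adaptive Lasso (OAL) of Shortreed and Ertefaie~\citep{Shortreed2017} chooses them by penalizing most heavily those that do not predict the outcome.
Nakashima, Okazaki and Kawano~\citep{NOK2026} recently carried the OAL over to the mixed-effects model.
Their main theorem \citep[Proposition~1]{NOK2026} is a local oracle property: the unwanted coefficients are estimated as exactly zero, and the others have the limit distribution of maximum likelihood in the reduced model.

Oracle properties are usually proved in one of three ways.
Fan and Li~\citep{Fan2001} first obtain a rate of convergence by expanding the objective on a small sphere, and then prove sparsity and normality by two further expansions.
This is the route of \citep{NOK2026}, and the sphere argument continues to be used \citep{Lee2026}.
Zou~\citep{Zou2006} finds the limit of a rescaled convex objective, applies an epi-convergence theorem, and proves sparsity separately.
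Bald\'e~\citep{Balde2025} treats the generalized OAL in this way.
The third method solves the problem restricted to the target covariates, and then verifies the optimality conditions of the full problem \citep{Wainwright2009,FanLv2011}.

Work on high-dimensional error bounds starts instead from a first-order optimality inequality.
Loh and Wainwright~\citep{Loh2015} use such an inequality to control the stationary points of nonconvex objectives.
The form that we need is the \emph{two point inequality} of van de Geer~\citep{vdG2016}, which Elsener and van de Geer~\citep{Elsener2019} apply to nonconvex losses.
These authors compare the estimator with a nonrandom point and obtain a bound on its error.

In this paper, we show that the whole theorem of \citep{NOK2026} follows from the two point inequality at two \emph{data-dependent} points.
No preliminary rate is needed, and the only expansion is one exact linearization of the score.
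From asymptotic theory we use only the law of large numbers, the central limit theorem and Slutsky's theorem.

Section~\ref{sec:prelim} recalls the model and the estimator.
Section~\ref{sec:proof} states the theorem, outlines the proof and compares it with earlier proofs.
Section~\ref{sec:further} gives two extensions, and Section~\ref{sec:conc} concludes.
The complete proof of the main theorem is in Appendices~\ref{app:two} and~\ref{app:oracle}.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{subsec:nota} fixes the notation, and Section~\ref{subsec:oal} defines the estimator.
The setting is that of \citep{NOK2026}.

\subsection{Notation}\label{subsec:nota}

There are $m$ groups, and group $i$ has $n_i$ members.
Its $j$th member has covariates $X_{ij}\in\mathbb{R}^p$, treatment $A_{ij}\in\{0,1\}$ and outcome $Y_{ij}$.
The data of the group are collected in $O_i=(X_i,A_i,Y_i)$.
For $\psi=(\beta,\sigma^2)\in\mathbb{R}^p\times(0,\infty)$, the model for the group-level propensity score is
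\begin{equation}\label{eq:model}
f(A_i\mid X_i;\psi)=\int\prod_{j=1}^{n_i}p_{ij}(b)^{A_{ij}}\{1-p_{ij}(b)\}^{1-A_{ij}}\,\phi(b;\sigma^2)\,db,
\end{equation}
where $p_{ij}(b)=\mathrm{expit}(X_{ij}^\top\beta+b)$ and $\phi(\cdot\,;\sigma^2)$ is the $N(0,\sigma^2)$ density.
The function $l_i(\psi)=\log f(A_i\mid X_i;\psi)$ is smooth in $\psi$.

The covariate indices are partitioned into confounders $\mathcal{C}$, outcome predictors $\mathcal{P}$, instrumental variables $\mathcal{I}$ and spurious variables $\mathcal{S}$.
With $\psi_{p+1}=\sigma^2$, the coordinates to be kept and those to be set to zero are
\[
\K=\mathcal{C}\cup\mathcal{P}\cup\{p+1\},\qquad \Z=\mathcal{I}\cup\mathcal{S}.
\]
We write $\psi=(\psi_\K,\psi_\Z)$.
The target $\psi^\ast=(\psi^\ast_\K,0)$ is the parameter of the reduced model, which contains only the covariates in $\mathcal{C}\cup\mathcal{P}$.
Some regression coefficients in $\psi_\K^\ast$ may also vanish.
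The subscript $11$ denotes the $\K\times\K$ block of a matrix, so that $I_{11}$ is this block of the Fisher information $I(\psi^\ast)$.
The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm.
All limits are taken as $m\to\infty$ with $p$ fixed.

\subsection{The Mixed-Effects OAL}\label{subsec:oal}

Let $\hat\alpha_k$ be the estimated coefficient of covariate $k$ in an outcome regression, and let $\lambda_m>0$ and $\zeta>1$.
After division by $m$, the objective of \citep{NOK2026} is $Q=L+R$, where
\[
L(\psi)=-\frac1m\sum_{i=1}^m l_i(\psi),\qquad
R(\psi)=\sum_{k=1}^{p}w_k|\beta_k|,\qquad
w_k=\frac{\lambda_m}{m|\hat\alpha_k|^{\zeta}}.
\]
We put $w_{p+1}=0$, since $\sigma^2$ is not penalized.
If $\hat\alpha_k=0$, we take $w_k=\infty$ and $\infty\cdot0=0$.
Thus $R$ is always convex and lower semicontinuous.
Minimum points of $Q$ are understood to have $Q<\infty$.

A \emph{consistent local minimizer} is an estimator $\hat\psi$ that converges in probability to $\psi^\ast$ and is a local minimum point of $Q$ with probability tending to one.

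\section{Proposed Proof}\label{sec:proof}

Section~\ref{subsec:oracle} presents the inequality and the theorem.
Section~\ref{subsec:compare} identifies the steps of earlier proofs that are no longer needed.

\subsection{Oracle Property from the Two Point Inequality}\label{subsec:oracle}

The following known inequality \citep{vdG2016,Elsener2019} is deterministic.
It does not require $L$ to be convex, and it holds at boundary points of $B$ and at points where $R$ is not differentiable.

\begin{lemma}[Two Point Inequality]\label{lem:two}
Let $B$ be a convex subset of the parameter space, and let $\hat\psi$ be a local minimum point of the restriction of $Q$ to $B$.
Then
\begin{equation}\label{eq:two}
\nabla L(\hat\psi)^\top(\hat\psi-\psi)\le R(\psi)-R(\hat\psi)\qquad\text{for every }\psi\in B.
\end{equation}
\end{lemma}

\begin{proposition}[Oracle Property]\label{prop:oracle}
Let conditions (A)--(E) of Appendix~\ref{app:RC} hold, and let $\lambda_m/\sqrt m\to0$ and $\lambda_m m^{\zeta/2-1}\to\infty$.
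Then a consistent local minimizer exists, and every consistent local minimizer $\hat\psi$ has the following properties.
\begin{itemize}
\item[(i)] Consistency in variable selection:
\[
\mathbb{P}(\hat\beta_k=0\text{ for all }k\in\mathcal{I}\cup\mathcal{S})\to1.
\]
\item[(ii)] Asymptotic normality:
\[
\sqrt m\,(\hat\psi_\K-\psi^\ast_\K)\dto N(0,I_{11}^{-1}).
\]
\end{itemize}
In particular, $\|\hat\psi-\psi^\ast\|=O_p(m^{-1/2})$.
\end{proposition}

\noindent
Lemma~\ref{lem:two} is proved in Appendix~\ref{app:two}, and Proposition~\ref{prop:oracle} in Appendix~\ref{app:oracle}.

Proposition~\ref{prop:oracle} contains \citep[Proposition~1]{NOK2026}, including the existence of the $\sqrt m$-consistent local minimizer to which that result refers.
The proof takes $B$ to be a ball about $\psi^\ast$ that shrinks more slowly than $m^{-1/2}$.
There $\nabla L(\hat\psi)=g+H(\hat\psi-\psi^\ast)$, where $g=\nabla L(\psi^\ast)$ and $H$ is an averaged Hessian.
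We substitute into \eqref{eq:two} the points
\[
(\hat\psi_\K,\,0)\qquad\text{and}\qquad \tilde\psi=(\psi_\K^\ast-H_{11}^{-1}g_\K,\,0).
\]
The first forces $\hat\psi_\Z=0$, because the weights on $\Z$ diverge while the gradient stays bounded.
The second gives $\|\hat\psi-\tilde\psi\|=o_p(m^{-1/2})$, because the weights on $\K$ are of that order.
A minimizer over the ball is therefore an interior point, which settles existence.

\subsection{Comparison with Existing Proofs}\label{subsec:compare}

Three parts of the proof in \citep{NOK2026} disappear.

The first is the preliminary rate \citep[Lemma~1 and Appendix~B]{NOK2026}, together with its third-order expansion of the objective and its sphere of radius $M/\sqrt m$.
In the scheme of \citep{Fan2001}, this stage provides an interior point at which to differentiate, and a rate with which to bound later remainders.
We need neither, since \eqref{eq:two} holds on the boundary and our linearization has no remainder.

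The second is the auxiliary estimator that minimizes the penalized objective subject to $\psi_\Z=0$.
Its place is taken by the explicit point $\tilde\psi$, whose limit distribution is immediate.
This point depends on $\hat\psi$ through $H$, but that is harmless because \eqref{eq:two} holds for all points of $B$ at once.

The third is the stationarity equation for the retained coefficients.
Appendix~C of \citep{NOK2026} differentiates the penalty in these coefficients, which requires their estimates to be nonzero.
Consistency does not ensure this for an outcome predictor, whose true coefficient is zero, so a further argument is needed, such as the subgradient calculation in their Appendix~E.
On $\K$ we use only $|x|-|y|\le|x-y|$.

The other two routes also contain steps that are absent here.
The route of \citep{Zou2006,Balde2025} would first have to be localized to a region where $L$ is convex.
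It then needs the limit of the rescaled objective and a theorem on the convergence of minimizers, in addition to an argument for the exact zeros.
The route of \citep{Wainwright2009,FanLv2011} needs the restricted estimator, its rate, and a check that it solves the full problem.
A uniqueness argument is then required to reach a given local minimizer.

Each substitution has precedents.
The comparison with $(\hat\psi_\K,0)$ occurs in \citep{Fan2001,Balde2025,NOK2026}, after the rate has been established, and it is an instance of exact penalization \citep{Clarke1983}.
The comparison with a linearized estimator is in the spirit of Hjort and Pollard~\citep{Hjort1993}, who obtain consistency and normality together for convex criteria.
The resulting bound is the usual stability estimate for a minimizer under a Lipschitz perturbation \citep{Bonnans2000}.
Nishiyama~\citep{Nishiyama2026} also minimizes over a slowly shrinking neighborhood, with a different penalty and after a first-stage rate.
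Our contribution is the observation that these two substitutions, made in this order, already prove the entire theorem.

\section{Further Theoretical Properties}\label{sec:further}

The results of this section are not used in the proof of Proposition~\ref{prop:oracle}.
Section~\ref{subsec:tuning} weakens the condition on $\lambda_m$, and Section~\ref{subsec:iv} weakens the condition on the score.

\subsection{Weaker Conditions on the Tuning Parameter}\label{subsec:tuning}

Lemma~1 of \citep{NOK2026} gives the rate of convergence without any lower bound on $\lambda_m$.
Substituting $\psi^\ast$ into \eqref{eq:two}, as in \citep{Loh2015}, recovers this result.
It also gives the oracle property under the weaker lower bound used by Zou~\citep{Zou2006}.

\begin{proposition}\label{prop:rate}
Let conditions (A)--(E) hold, and let $\lambda_m/\sqrt m\to0$.
Then a consistent local minimizer exists, and every consistent local minimizer satisfies $\|\hat\psi-\psi^\ast\|=O_p(m^{-1/2})$.
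If also $\lambda_m m^{(\zeta-1)/2}\to\infty$, it has properties (i) and (ii) of Proposition~\ref{prop:oracle}.
\end{proposition}

\noindent
Appendix~\ref{app:rate} contains the proof.

\subsection{Instrumental Variables with a Noncentered Score}\label{subsec:iv}

Condition (C) requires all $p+1$ coordinates of the score to have mean zero at $\psi^\ast$.
An instrumental variable can violate this requirement, since it affects treatment although its coefficient in $\psi^\ast$ is zero.

\begin{lemma}\label{lem:iv}
Suppose that the group sizes are bounded and that treatment is generated by the mixed-effects logistic model with a coefficient $\beta_k^\circ\ne0$.
Suppose that, given $n_i$, the variables $X_{i1k},\dots,X_{in_ik}$ are independent, centered, nondegenerate normal variables, independent of the random effect and of the other covariates.
Then $\mathbb{E}[\partial l_i(\psi)/\partial\beta_k]\ne0$ at every $\psi$ with $\beta_k=0$.
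\end{lemma}

Lemma~\ref{lem:iv} applies to the two instruments in the simulation design of \citep{NOK2026} with independent covariates, so condition (C) fails in that design.
Our proof of Proposition~\ref{prop:oracle} needs only that the average score on $\Z$ be bounded in probability.
It therefore gives the following result as well.

\begin{proposition}\label{prop:iv}
Let $\psi^\ast=(\psi_\K^\ast,0)$ be a parameter value for which (A), (D) and (E) hold, and put $s=\nabla l_i(\psi^\ast)$ and $J=-\mathbb{E}[\nabla^2l_i(\psi^\ast)]$.
In place of (B) and (C), suppose that $s$ is integrable, that $s_\K$ has mean zero and finite covariance matrix $\Omega$, and that $J_{11}$ is positive definite.
If $\lambda_m/\sqrt m\to0$ and $\lambda_m m^{\zeta/2-1}\to\infty$, then the conclusions of Proposition~\ref{prop:oracle} hold with $J_{11}^{-1}\Omega J_{11}^{-1}$ in place of $I_{11}^{-1}$.
\end{proposition}

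\noindent
Lemma~\ref{lem:iv} and Proposition~\ref{prop:iv} are proved in Appendices~\ref{app:lemiv} and~\ref{app:propiv}.

\section{Discussion and Conclusions}\label{sec:conc}

We have derived the local oracle property of the mixed-effects OAL from one optimality inequality and one linearization of the score.
The argument also explains the condition $\lambda_m m^{\zeta/2-1}\to\infty$, which is stronger than the usual adaptive lasso condition.
It makes the weights on $\Z$ dominate any bounded gradient, so that a covariate is removed whether or not its score is centered.

The results have three limitations.
First, like the theorem of \citep{NOK2026}, they are local, and they do not show that a global minimizer of $Q$ is consistent.
Second, they hold for a fixed distribution and fixed $p$, and they do not cover a data-driven choice of $\lambda_m$.
Third, Proposition~\ref{prop:iv} concerns only the propensity score parameters.
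If the reduced model is misspecified, it does not imply that the IPW estimators are consistent.

\appendix

\section{Regularity conditions}\label{app:RC}

These are the conditions of \citep[Appendix~A]{NOK2026} in our notation.

\begin{enumerate}
\item[(A)] The groups $O_1,\dots,O_m$ form an i.i.d.\ sample.
\item[(B)] The matrix $I(\psi^\ast)=\mathbb{E}[\nabla l_i(\psi^\ast)\nabla l_i(\psi^\ast)^\top]$ has finite entries and is positive definite.
\item[(C)] The reduced model holds with parameter $\psi^\ast$.
Moreover, $\mathbb{E}[\nabla l_i(\psi^\ast)]=0$ and $-\mathbb{E}[\nabla^2l_i(\psi^\ast)]=I(\psi^\ast)$.
\item[(D)] On some neighborhood of $\psi^\ast$, the second and third partial derivatives of $l_i$ exist and are bounded in absolute value by integrable variables $M_1(X_i)$ and $M_2(X_i)$, respectively.
\item[(E)] For $k\in\mathcal{C}\cup\mathcal{P}$, we have $\hat\alpha_k\pto\alpha_k^\ast\ne0$.
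For $k\in\mathcal{I}\cup\mathcal{S}$, we have $\hat\alpha_k=O_p(m^{-1/2})$.
\end{enumerate}
As in \citep{NOK2026}, the neighborhood in (D) contains a ball of $\mathbb{R}^{p+1}$ about $\psi^\ast$, so that $\sigma^{2\ast}>0$.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

\noindent\textit{Proof}.
Put $\psi_t=\hat\psi+t(\psi-\hat\psi)$.
For small $t>0$, local minimality and the convexity of $R$ give
\[
0\le Q(\psi_t)-Q(\hat\psi)\le L(\psi_t)-L(\hat\psi)+t\{R(\psi)-R(\hat\psi)\}.
\]
Divide by $t$ and let $t\downarrow0$. \qed

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

\noindent\textit{Proof}.
Relations between random quantities are asserted on events whose probability tends to one.
Let $B_m$ be the closed ball about $\psi^\ast$ of nonrandom radius $r_m$, where $r_m\to0$ and $\sqrt m\,r_m\to\infty$.
Let $\hat\psi$ be any local minimum point of the restriction of $Q$ to $B_m$, possibly on the boundary.

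\medskip
\noindent\textit{Weights and score.}
By (E) and the two conditions on $\lambda_m$,
\begin{equation}\label{eq:weights}
\sqrt m\,\|w_\K\|\pto0,\qquad
w_k=\frac{\lambda_m m^{\zeta/2-1}}{|\sqrt m\,\hat\alpha_k|^{\zeta}}\pto\infty\quad(k\in\Z).
\end{equation}
Put $g=\nabla L(\psi^\ast)$ and $z=\nabla L(\hat\psi)$.
The fundamental theorem of calculus gives
\begin{equation}\label{eq:linear}
z=g+H(\hat\psi-\psi^\ast),\qquad
H=\int_0^1\nabla^2L\bigl(\psi^\ast+t(\hat\psi-\psi^\ast)\bigr)\,dt.
\end{equation}
By (D), each entry of $H-\nabla^2L(\psi^\ast)$ is at most $(p+1)\,r_m\,m^{-1}\sum_iM_2(X_i)=o_p(1)$ in absolute value.
Hence (A)--(C), the law of large numbers and the central limit theorem yield
\begin{equation}\label{eq:limits}
H\pto I(\psi^\ast),\qquad g=O_p(1),\qquad \sqrt m\,g_\K\dto N(0,I_{11}).
\end{equation}

\medskip
\noindent\textit{Variable selection.}
The point $(\hat\psi_\K,0)$ lies in $B_m$ because $\psi^\ast_\Z=0$.
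At this point, \eqref{eq:two} reads
\[
\sum_{k\in\Z}\bigl(w_k|\hat\beta_k|+z_k\hat\beta_k\bigr)\le0.
\]
By \eqref{eq:linear} and \eqref{eq:limits}, $z=O_p(1)$, so \eqref{eq:weights} gives $w_k>|z_k|$ for all $k\in\Z$.
Each summand is then positive unless $\hat\beta_k=0$.
Thus $\hat\psi_\Z=0$, which is (i).

\medskip
\noindent\textit{Asymptotic normality.}
Let $c>0$ be half the smallest eigenvalue of $I_{11}$.
By \eqref{eq:limits}, the eigenvalues of the symmetric matrix $H_{11}$ exceed $c$.
The point $\tilde\psi=(\psi^\ast_\K-H_{11}^{-1}g_\K,0)$ is within $O_p(m^{-1/2})$ of $\psi^\ast$, so it lies in $B_m$.
Put $d=\hat\psi_\K-\tilde\psi_\K$.
By (i) and \eqref{eq:linear}, $z_\K=H_{11}d$.
Therefore \eqref{eq:two} at $\tilde\psi$ gives
\[
c\|d\|^2\le d^\top H_{11}d\le\sum_{k\in\K}w_k\bigl(|\tilde\psi_k|-|\hat\psi_k|\bigr)\le\|w_\K\|\,\|d\|.
\]
Hence $\sqrt m\,d\pto0$ by \eqref{eq:weights}, and Slutsky's theorem gives (ii):
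\[
\sqrt m\,(\hat\psi_\K-\psi_\K^\ast)=-H_{11}^{-1}\sqrt m\,g_\K+\sqrt m\,d\dto N(0,I_{11}^{-1}).
\]

\medskip
\noindent\textit{Removing the ball.}
The function $Q$ is lower semicontinuous and finite at $\psi^\ast$, so it attains its minimum on $B_m$.
Take $\hat\psi$ to be a minimum point (the lexicographically smallest, if there are several).
By (i) and (ii), $\|\hat\psi-\psi^\ast\|=O_p(m^{-1/2})=o_p(r_m)$.
So $\hat\psi$ is interior to $B_m$, and it is a consistent local minimizer.
Conversely, any consistent local minimizer lies in $B_m$ if $r_m\to0$ slowly enough, and so it satisfies (i) and (ii).
For a $\sqrt m$-consistent one, $r_m=m^{-1/4}$ suffices. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\noindent\textit{Proof}.
We keep the notation and conventions of Appendix~\ref{app:oracle}.
Relations \eqref{eq:linear} and \eqref{eq:limits} and the first limit in \eqref{eq:weights} do not use a lower bound on $\lambda_m$.
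With $h=\hat\psi-\psi^\ast$, inequality \eqref{eq:two} at $\psi^\ast$ gives
\[
h^\top Hh\le-g^\top h+R(\psi^\ast)-R(\hat\psi)\le(\|g\|+\|w_\K\|)\,\|h\|.
\]
By (A)--(C), $g=O_p(m^{-1/2})$ and the limit of $H$ is positive definite.
Hence $h=O_p(m^{-1/2})$, and the ball is removed as before.

It follows from \eqref{eq:linear} that $\sqrt m\,z=O_p(1)$.
If $\lambda_m m^{(\zeta-1)/2}\to\infty$, then $\sqrt m\,w_k\pto\infty$ for $k\in\Z$, so again $w_k>|z_k|$.
This inequality was the only use of the lower bound on $\lambda_m$ in Appendix~\ref{app:oracle}, so (i) and (ii) follow. \qed

\section{Proof of Lemma~\ref{lem:iv}}\label{app:lemiv}

\noindent\textit{Proof}.
Differentiating \eqref{eq:model} gives
\[
\frac{\partial l_i(\psi)}{\partial\beta_k}=\sum_{j=1}^{n_i}X_{ijk}(A_{ij}-q_{ij}),
\]
where $q_{ij}\in(0,1)$ is the mean of $p_{ij}(b)$ under the density proportional to the integrand of \eqref{eq:model}.
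Fix $j$, and condition on $n_i$, the random effect, the treatments of the other members, and all covariate values except $X=X_{ijk}$.
The variable $X$ remains centered and normal.
Since $\beta_k=0$, the residual $A_{ij}-q_{ij}$ is now a function of $A_{ij}$ alone, with values $e_0<0$ at $A_{ij}=0$ and $e_1>0$ at $A_{ij}=1$.
The conditional mean of the $j$th summand is therefore
\[
(e_1-e_0)\,\mathbb{E}\bigl[X\{\mathrm{expit}(u+\beta_k^\circ X)-\mathrm{expit}(u)\}\bigr],
\]
where $u$ is the rest of the true linear predictor and the expectation is over $X$.
As expit is strictly increasing, this quantity has the sign of $\beta_k^\circ$.
Summing over $j$ and taking expectations proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:iv}}\label{app:propiv}

\noindent\textit{Proof}.
Appendix~\ref{app:oracle} uses (B) and (C) only for \eqref{eq:limits} and for the positive definiteness of $I_{11}$.
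Under the present assumptions, the law of large numbers and the central limit theorem give instead
\[
H\pto J,\qquad g=O_p(1),\qquad \sqrt m\,g_\K\dto N(0,\Omega).
\]
Take $c$ to be half the smallest eigenvalue of $J_{11}$.
The rest of the proof is unchanged, and $-H_{11}^{-1}\sqrt m\,g_\K\dto N(0,J_{11}^{-1}\Omega J_{11}^{-1})$. \qed

\end{document}
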